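# Optimal Whole-Support Rates for Conditional Distributional Synthetic Controls with Probit and Logit Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution regression synthetic control of Wied (2026) estimates a counterfactual conditional distribution function at rate $n^{-1/2}$ on compact sets of thresholds. We determine how far this extends to the whole support. We consider probit and logit links, finitely many donors with non-zero weights, continuous outcomes, and covariates that are finitely supported or have a density bounded above and below on a convex body. We also require the index functions to have comparable increments, which is automatic for positive weights without covariates. An explicit integral of the pointwise variance gives the optimal uniform error, up to constants, at every such population. A monotonised plug-in estimator attains it, and no estimator or test improves on it in a local minimax sense, even if the weights are known. The rate is $n^{-1/2}$ if and only if an integral of Chibisov–O'Reilly type converges. For two overlapping uniform donors with equal weights, the rate can be $n^{-1/4}(\log n)^{-3/8}$ under the probit link and $(\log\log n/n)^{1/2}$ under the logit link.

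**Keywords:** Distribution regression, irregular identification, local minimax bound, synthetic control, weighted empirical process.

**JEL Codes:** C12, C13, C14, C21.

## 1 Introduction

Synthetic control (SC) methods impute the untreated outcome of a treated unit from a weighted combination of donors (Abadie et al., 2010). Gunsilius (2023) carried this idea over to entire distributions by combining quantile functions. Wied (2026) brought in individual covariates through the distribution regression (DR) model $F(y\mid x)=\Lambda(x'\theta(y))$ of Foresi and Peracchi (1995). His counterfactual is obtained by combining the donors' parameter functions, with weights of either sign. The distributional difference-in-differences method of Fernández-Val et al. (2026) has the same form, with known weights $(1,1,-1)$.

Wied (2026) derives a $\sqrt n$ Gaussian limit for the counterfactual distribution function. On it he builds a supremum test and an estimator of the integrated squared effect, and both are offered for the whole support of the outcome as well as for subsets. The limit theory, however, rests on Condition DR of Chernozhukov et al. (2013), which bounds the information matrix away from zero. For a continuous outcome this excludes the tails.

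For a single empirical distribution function, such a restriction would be unnecessary. We show that for the SC counterfactual it can be essential. Averaging in the parameter space makes the counterfactual tail behave like a *power* of the thinnest donor tail. Much more than $n^{-1/2}$ of the counterfactual mass may then lie where that donor has no observations.

Our main result gives the exact order $r_n$ of the best uniform error, under Assumptions 1–3 below. These allow probit and logit links, non-zero weights, two classes of bounded covariates, and indices with comparable increments. No parametric form or regular variation is imposed on the tails. Without covariates and with positive weights, they cover all continuous donor distributions with overlapping ranges. A single estimator attains $r_n$ at every such population. The lower bound holds even if the weights are known and every donor density is known up to a factor $1\pm\delta$.

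There are three main consequences. First, an integral test decides whether $r_n$ is of order $n^{-1/2}$. Second, if the counterfactual tail is the power $\alpha$ of the thinnest effective donor tail, then $r_n=n^{-\min(\alpha,1/2)+o(1)}$. With covariates, the effective tail is set by the most informative subpopulations whose covariate values span the evaluation point. Third, for parameter functions linear in $y$, the mean effect and the integrated squared effect have similar transitions. In homoskedastic Gaussian regressions, for instance, the $\sqrt n$ rate for the distribution function and the mean is lost once one donor's residual variance is less than half that of the counterfactual.

The closest probabilistic results concern weighted empirical processes (Chibisov, 1964; O'Reilly, 1974; Jaeschke, 1979; Csörgő et al., 1986). The form of our integral test and the iterated logarithm come from that literature. Those results describe one particular statistic without covariates, whereas ours bound all estimators in a regression model and also give the rate when the integral diverges. Khan and Tamer (2010) showed that identification from thin sets can rule out $\sqrt n$ rates. Kato and Sasaki (2026) prove that a different DR functional, the unconditional quantile partial effect, is not $\sqrt n$-estimable. Measuring difficulty population by population follows Donoho and Liu (1991) and Cai and Low (2015). We know of no earlier whole-support lower bound or optimal rate for counterfactuals formed in the DR parameter space.

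Section 2 sets out the model and the estimator. Section 3 states the results, Section 4 works through examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Framework and Estimation

### 2.1 Framework

Group $1$ is treated and groups $i=2,\dots,J+1$ are donors, with $J$ fixed. We fix one post-treatment period, drop its index, and fix an evaluation point $x$ in the covariate support $\mathcal X\subset\mathbb R^p$. The link $\Lambda$ has density $\lambda$. It is either standard normal, in which case we put $b=2$, or logistic, in which case we put $b=1$.

For each donor there are an open interval $\mathcal Y_i$, possibly unbounded, and a continuous function $\theta_i:\mathcal Y_i\to\mathbb R^p$ with
$$F_i(y\mid\xi)=\Lambda(\xi'\theta_i(y)),\qquad y\in\mathcal Y_i,\ \xi\in\mathcal X .$$
The index $s_i(y)=x'\theta_i(y)$ is non-decreasing and runs from $-\infty$ to $+\infty$ on $\mathcal Y_i$. Put $\mathcal Y^0=\bigcap_i\mathcal Y_i$.

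**Assumption 1 (Sampling and identification).** The group-time cells are independent, and each contains $n$ i.i.d. observations. For weights with $\sum_iw_i=1$, the counterfactual parameter function of the treated group is $\theta^0=\sum_iw_i\theta_i$ on $\mathcal Y^0$.

This representation follows from parallel trends in parameters and pre-treatment balance with a common weight vector (Wied, 2026, Remark 2.3). Here $n$ is the size of one cell, not the total sample size.

The target is
$$F^0(y)=\Lambda(s_0(y)),\qquad s_0=x'\theta^0,$$
extended by $0$ to the left of $\mathcal Y^0$ and by $1$ to the right. The treatment effect $\Delta(y)=F_1(y\mid x)-F^0(y)$ is unrestricted. We write $\|\cdot\|_\infty$ for the supremum over $y\in\mathbb R$.

### 2.2 Point Estimation

Let $\hat w$ be any weight estimator computed from pre-treatment data. The least-squares weights of Wied (2026), computed on a fixed grid, satisfy $\sqrt n(\hat w-w)=O_p(1)$ under the conditions of his Theorem A.3 and pre-treatment balance.

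Let $\ell_{i,y}$ be the log-likelihood, summed over the sample, of the binary regression of $\mathbf 1\{Y\le y\}$ on $X$ in donor $i$. In the tails it need not have a maximiser. We therefore take any measurable $\hat\theta_i(y)$, depending on $y$ only through the binary data, with
$$\ell_{i,y}(\hat\theta_i(y))\ge\sup_\vartheta\ell_{i,y}(\vartheta)-1/n .$$
The plug-in estimator is $\tilde F(y)=\Lambda(\sum_i\hat w_i\,x'\hat\theta_i(y))$. We monotonise it outwards from a fixed point $y_0\in\mathcal Y^0$:
$$\hat F(y)=\max_{y_0\le u\le y}\tilde F(u)\quad(y\ge y_0),\qquad \hat F(y)=\min_{y\le u\le y_0}\tilde F(u)\quad(y<y_0).\tag{1}$$
No trimming point has to be chosen.

*Remark 2.1 (The unmodified plug-in).* Take the probit link, no covariates, $s_2(y)=y$, $s_3(y)=1.1y$ and $w=(2,-1)$. With probability tending to one, the sample maximum of donor 3 lies below that of donor 2. Between the two maxima, exact maximum likelihood gives $\hat\theta_3=+\infty$ and a finite $\hat\theta_2$. The plug-in is then $0$ where $F^0$ is close to $1$. In the same example, (1) is $\sqrt n$-consistent by Corollary 3.4. ◊

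## 3 Asymptotic Theory

We maintain Assumption 1 and the following two conditions.

**Assumption 2 (Covariates).** The first coordinate of $X$ is $1$, and $X$ has support $\mathcal X$ in each donor cell. One of the following holds.

(a) $\mathcal X$ is finite, spans $\mathbb R^p$ and contains $x$.

(b) The other coordinates of $X$ have a density bounded above and away from zero on a convex body in $\mathbb R^{p-1}$, and $x$ lies in the relative interior of $\mathcal X$.

**Assumption 3 (Comparable increments).** There is $C_0\ge1$ such that $C_0^{-1}\le|w_i|\le C_0$ and $\|\theta_i(y_0)\|\le C_0$ for all donors. Moreover, for all $i$, all $\xi\in\mathcal X$ and all $y<y'$,
$$C_0^{-1}\{s_i(y')-s_i(y)\}\le\xi'\{\theta_i(y')-\theta_i(y)\}\le C_0\{s_i(y')-s_i(y)\}\quad\text{on }\mathcal Y_i,\tag{2}$$
$$\xi'\{\theta^0(y')-\theta^0(y)\}\ge C_0^{-1}\{s_i(y')-s_i(y)\}\quad\text{on }\mathcal Y^0.\tag{3}$$

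*Remark 3.1.* Condition (2) is empty without covariates. For positive weights, (3) follows from (2) after enlarging $C_0$. For signed weights, (3) strengthens the requirement that the counterfactual be monotone. Both conditions are unchanged by increasing transformations of the outcome. ◊

A *population* $P$ consists of the laws of all cells together with the weights. Unless stated otherwise, positive constants $c$, $C$ and $\delta_0$ depend only on the link, $J$, $C_0$, $x$ and the covariate laws. We write $A\asymp B$ if $cB\le A\le CB$.

Define
$$\mathcal I_i(y)=E\Big[\frac{\lambda^2}{\Lambda(1-\Lambda)}\big(X'\theta_i(y)\big)XX'\Big],\qquad v_i(y)=x'\mathcal I_i(y)^{-1}x,\qquad\sigma_i^2(y)=w_i^2\lambda(s_0(y))^2v_i(y).$$
Thus $\sigma_i^2$ is donor $i$'s post-treatment contribution to the pointwise variance in Wied (2026, Theorem 3.1). Let $\sigma=\max_i\sigma_i$, let $\mu=F^0(1-F^0)$, and let
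$$L_i(y)=\log\frac{F_i(y\mid x)}{1-F_i(y\mid x)}.$$
The rate is
$$r_n=r_n(P)=\inf\{r\ge n^{-1/2}:\Psi_n(r)\le1\},\qquad\Psi_n(r)=\sum_i\int_{\{\mu>r\}}\exp\Big(-\frac{nr^2}{\sigma_i^2(y)}\Big)\,dL_i(y).\tag{4}$$

**Theorem 3.1 (Upper bound).** *Under Assumptions 1–3, for all $n$ and all $M\ge1$,*
$$P\big(\|\hat F-F^0\|_\infty>CMr_n\big)\le Ce^{-cM^2}+P\big(\sqrt n\,\|\hat w-w\|>M\big).$$

For the converse, let $\mathcal N_\delta(P)$ consist of the populations that satisfy Assumptions 1–3 with constant $2C_0$ and differ from $P$ only in the post-treatment conditional law of one donor, with density ratio in $[1-\delta,1+\delta]$. They all share the weights, the pre-treatment laws and the observed law of the treated group.

**Theorem 3.2 (Lower bound).** *Under Assumptions 1–3, for every $n$ and $0<\delta\le\delta_0$ there is a finite set $\mathcal Q\subset\mathcal N_\delta(P)$ containing $P$, with $r_n(Q)\le Cr_n(P)$ for all $Q\in\mathcal Q$, such that:*

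*(a) Every estimator $\check F$ satisfies*
$$\max_{Q\in\mathcal Q}\,Q\big(\|\check F-F^0_Q\|_\infty\ge c\delta\,r_n(P)\big)\ge1/3 .$$

*(b) Suppose $\Delta\equiv0$ under $P$. For every test there is $Q\in\mathcal Q$ with $\|\Delta_Q\|_\infty\ge c\delta\,r_n(P)$ at which the rejection probability exceeds that at $P$ by at most $\delta$.*

With $\sqrt n$-consistent weights, (1) has error $O_p(r_n(P))$ uniformly over $\mathcal Q$. An estimator that is told $\mathcal Q$ cannot do better in order. This is the sense in which $r_n$ is optimal.

### 3.1 When the Parametric Rate Survives

For $s>0$ put
$$\Gamma(s)=\sum_i\int_{\mathcal Y^0}\exp\{-s/\sigma_i^2(y)\}\,dL_i(y).$$

**Corollary 3.3 (Integral test).** *Let Assumptions 1–3 hold.*

*(a) If $\Gamma(s)=\infty$ for all $s$, then $\sqrt n\,r_n\to\infty$. Otherwise $r_n=O(n^{-1/2})$.*

*(b) Suppose $\Gamma(s)<\infty$ for all $s$. Suppose also that the $\theta_i$ are continuously differentiable with $s_i'>0$, and that $\hat w$ is the estimator of Wied (2026) under his pre-treatment conditions. Then $\sqrt n(\hat F-F^0)$ converges weakly in $\ell^\infty(\mathbb R)$. The limit is zero outside $\mathcal Y^0$ and agrees with his Gaussian limit on each compact subinterval of $\mathcal Y^0$.*

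To make the rate explicit, let $q_i(y\mid\xi)$ equal $1-F_i(y\mid\xi)$ for $y\ge y_0$ and $F_i(y\mid\xi)$ for $y<y_0$. Define the *effective tail* of donor $i$ by
$$\pi_i(y)=\sup\big\{t:\ x\in\operatorname{span}\{\xi\in\mathcal X:q_i(y\mid\xi)\ge t\}\big\},$$
and let $\pi=\min_i\pi_i$. Without covariates, $\pi_i$ is the ordinary tail probability. Under Assumption 2(b) it equals $\max_\xi q_i(y\mid\xi)$. Put
$$\alpha=\liminf\frac{\log\mu(y)}{\log\pi(y)}\qquad\text{as $y$ tends to the ends of }\mathcal Y^0.\tag{5}$$

**Corollary 3.4 (Exponent).** *Let Assumptions 1–3 hold, and put $\bar r_n=\sup_{y\in\mathcal Y^0}\min\{\mu(y),\sigma(y)/\sqrt n\}$. For $n\ge16$,*
$$c\,\bar r_n\le r_n\le C\,\bar r_n\sqrt{\log\log n}.\tag{6}$$
*If $\alpha>1/2$, then $\Gamma(s)<\infty$ for all $s$. If $\alpha\le1/2$, then $r_n\le n^{-\alpha+o(1)}$, with equality whenever the ratio in (5) has a limit at each end.*

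Section 4.1 shows that both ends of (6) are attained.

*Remark 3.2 (The treated group).* Suppose the treated cell satisfies Assumption 2 and (2). Treating it as a single donor with weight one gives $\alpha\ge1$, since $\pi_1\ge q_1(\cdot\mid x)$. Its distribution function is therefore estimated by (1) at rate $n^{-1/2}$. The resulting $\hat\Delta$ has error $O_p(r_n)$, so the separation rate in Theorem 3.2(b) is attained by rejecting when $\|\hat\Delta\|_\infty$ exceeds a large multiple of $r_n$. ◊

### 3.2 Integrated Effects

Consider linear parameter functions
$$\theta_i(y)=y\gamma_i-\beta_i,\qquad i=1,\dots,J+1,\tag{7}$$
where $\xi'\gamma_i$ and $\xi'\gamma^0$ are positive on $\mathcal X$, and $\gamma^0=\sum_{i\ge2}w_i\gamma_i$. These are possibly heteroskedastic Gaussian or logistic regressions. They satisfy Assumption 3 when all weights are non-zero. Put
$$g_0=x'\gamma^0,\qquad g_1=x'\gamma_1,\qquad g_*=\max_{i\ge2}\ \inf\big\{g:x\in\operatorname{span}\{\xi\in\mathcal X:\xi'\gamma_i\le g\}\big\}.$$
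Since $-\log(1-\Lambda(z))\sim z^b/b$, the ratio in (5) converges at both ends to
$$\alpha=(g_0/g_*)^b.\tag{8}$$

**Corollary 3.5 (Mean and integrated squared effect).** *Let Assumptions 1–3 and (7) hold, with Assumption 2 also holding in the treated cell. For the mean effect $-\int\Delta\,dy$ put $e=\min(\alpha,1/2)$. For $f=\int\Delta^2dy$ assume $g_1\ne g_0$ and put*
$$e=\min(\alpha_f,1/2),\qquad\alpha_f=\alpha+\{\min(g_0,g_1)/g_*\}^b .$$
*In either case the following hold for all $\eta>0$ and $0<\delta\le\delta_0$.*

*(a) The estimator that substitutes $\hat\Delta$ and integrates over $|y|\le(\log n)^2$ has error $O_p(n^{-e+\eta})$.*

*(b) For large $n$ there is $Q\in\mathcal N_\delta(P)$ such that every estimator errs by at least $n^{-e-\eta}$, with probability at least $1/3$, under $P$ or under $Q$.*

Linearity describes the population $P$ here. It is not imposed on its neighbours.

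## 4 Examples

Only post-treatment laws need to be specified. Any pre-treatment laws that identify the stated weights will do. Constants in this section may depend on the example.

### 4.1 Gaussian and Logistic Donors

Take no covariates and $s_i(y)=\gamma_iy$, with all $\gamma_i>0$ and $\gamma^0>0$. Put $\rho=\gamma^0/\max_i\gamma_i$ and $z=y\max_i\gamma_i$. With $\kappa=\lambda/\{\Lambda(1-\Lambda)\}\asymp(1+|z|)^{b-1}$,
$$\mu\asymp\frac{\lambda(\rho z)}{\kappa(z)},\qquad\sigma^2\asymp\frac{\lambda(\rho z)^2}{\kappa(z)\lambda(z)}.\tag{9}$$
The exact orders of $r_n$ are as follows.

| Link | $\rho^b>1/2$ | $\rho^b=1/2$ | $\rho^b<1/2$ |
|---|---|---|---|
| Probit | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-\rho^2}(\log n)^{-(1-\rho^2)/2}$ |
| Logit | $n^{-1/2}$ | $(\log\log n/n)^{1/2}$ | $n^{-\rho}$ |

The case $\rho^b>1/2$ follows from Corollaries 3.3 and 3.4.

At the probit boundary, $\sigma^2\asymp(1+|z|)^{-1}$, so $\Gamma(s)<\infty$ for all $s$. At the logit boundary, $\sigma\asymp1$. For small $r$, $\Psi_n(r)$ then lies between $c\log(1/r)e^{-Cnr^2}$ and $C\log(1/r)e^{-cnr^2}$, which gives the stated order. A bounded pointwise variance is therefore not enough for a uniform $\sqrt n$ rate.

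If $\rho^b<1/2$, the curves $\mu$ and $\sigma/\sqrt n$ cross where $1-\Lambda(|z|)\asymp1/n$, and their value there is the entry in the table. Moving inwards from the crossing, $\sigma$ decays geometrically in the log-odds. Hence $\Psi_n(M\bar r_n)\le C\int_0^\infty\exp(-cM^2e^{cu})\,du\le1$ for large $M$, and $r_n\asymp\bar r_n$.

### 4.2 Bounded Supports

Take no covariates and positive weights. Then $|s_0|\ge w_i|s_i|-C$ for each donor, so $\alpha\ge\min_iw_i^b$. If donor $i$'s support ends strictly before all the others, the ratio in (5) tends to $w_i^b$ at that end. For given positive weights, the worst exponent over continuous donors with overlapping ranges is therefore exactly $\min(\min_iw_i^b,1/2)$. For $J\ge2$ equal weights it is $1/J^2$ under the probit link and $1/J$ under the logit link.

For example, let two equally weighted donors be uniform on $(0,2)$ and $(1,3)$. At either end of $\mathcal Y^0=(1,2)$, one index $z$ diverges while the other is $O(1-\Lambda(|z|))$. Thus (9) holds with $\rho=1/2$, and
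$$r_n\asymp n^{-1/4}(\log n)^{-3/8}\quad\text{(probit)},\qquad r_n\asymp(\log\log n/n)^{1/2}\quad\text{(logit)}.$$
With $n=1000$, the first donor has no observation above $1.999$ with probability $0.61$. The probit counterfactual puts five percent of its mass there.

### 4.3 The Covariate Distribution

Take the probit link, $X=(1,W)'$ and two equally weighted donors. Their conditional laws are centred normal, with standard deviations $1$ and $1/(1+8W)$. Evaluate at $W=1/2$, so that $g_0=3$.

If $W$ is uniform on $[0,1]$, then $g_*=1$ and the rate is $n^{-1/2}$. Individuals with $W$ near zero supply tail observations, and the linear index carries their information to $W=1/2$. If $W$ is supported on $\{0,1/2,1\}$, the single point $W=0$ does not span the evaluation point. Then $g_*=5$ and the rate is $n^{-9/25+o(1)}$. The covariate support thus changes the exponent, although the target is the same.

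## 5 Conclusion

Under Assumptions 1–3, formula (4) gives the best whole-support accuracy of the DR synthetic control, and outward monotonisation attains it. The $\sqrt n$ rate extends to the tails exactly when $\Gamma(s)$ is finite for some $s$. Otherwise, neither a different estimator nor additional pre-treatment periods can restore it.

We have not treated mass points, unbounded covariates, zero weights or a growing donor pool. Estimating critical values for the whole-support supremum test also remains open.

## Appendix A: Technical Lemmas

Both links are symmetric, so arguments given for $y\ge y_0$ also apply to $y\le y_0$.

The function $\kappa=\lambda/\{\Lambda(1-\Lambda)\}$ is the derivative of the log-odds of $\Lambda$. It equals $1$ for the logit link and is a sum of two inverse Mills ratios for the probit link. In both cases
$$\kappa\ge1,\qquad|\kappa'|\le1,\qquad|\lambda'|\le\kappa\lambda,\qquad\kappa(z)\asymp(1+|z|)^{b-1}.$$
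Write $\kappa_i=\kappa(s_i)$, $\kappa_0=\kappa(s_0)$ and $\lambda_0=\lambda(s_0)=\kappa_0\mu$. We use four elementary facts.

**(P1)** If $|z'-z|\le A/\kappa(z)$, then $\kappa$, $\lambda$, $\Lambda$ and $1-\Lambda$ change between $z$ and $z'$ by factors bounded in terms of $A$. Indeed, their logarithmic derivatives are bounded by $\kappa$, and $\kappa\le(1+A)\kappa(z)$ on this range.

**(P2)** By Assumption 3, $\kappa(\xi'\theta_i)\asymp\kappa_i$, and $\xi'\theta_i(y)\ge-C$ for $y\ge y_0$. On $\mathcal Y^0$ we have $1+|s_0|\asymp1+\max_i|s_i|$. Hence $\kappa_i\le C\kappa_0$ and $|L_i|\le C\log(1/\mu)$.

**(P3)** If $L_i$ changes by a bounded amount, then $\theta_i$ changes by at most $C/\kappa_i$, by (2). By (P1), the quantities $\kappa_i$, $F_i(\cdot\mid\xi)$, $1-F_i(\cdot\mid\xi)$, $v_i$ and the quadratic form $\mathcal I_i$ then change by bounded factors.

**(P4)** We have $\mu(y_0)\asymp\sigma_i(y_0)\asymp1$. If $y$ lies between $y_0$ and $y'\in\mathcal Y^0$, monotonicity of $s_0$ gives $\mu(y')\le C\mu(y)$ and $\lambda_0(y')\le C\lambda_0(y)$. If also $|L_i(y')-L_i(y)|\le4$, then (P3) gives $\sigma_i(y')\le C\sigma_i(y)$.

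In statements about a single donor we may replace $Y$ by $s_i(Y)$, because the intervals on which $s_i$ is constant carry no mass. On this *index scale*, $\theta_i$ is Lipschitz and $y\mapsto\xi'\theta_i(y)$ has derivative in $[C_0^{-1},C_0]$ almost everywhere.

**Lemma A.1 (Tail information).** *For each donor and $y\in\mathcal Y_i$ there is $h\in\mathbb R^p$ with $\|h\|\le C$, $x'h=1$ and $h'\mathcal I_ih\le C/v_i$. Moreover,*
$$|\log(v_i\pi_i)|\le C\log(2+|s_i|).$$
*Under Assumption 2(a), $v_i\asymp1/(\kappa_i^2\pi_i)$. Under Assumption 2(b), $v_i\asymp\|\mathcal I_i^{-1}\|$.*

*Proof.* Fix $y\ge y_0$, drop $i$, and write $q_\xi=q(y\mid\xi)$. By (P2), $\mathcal I\asymp\kappa^2E[q_XXX']$. Recall that $v=\sup_{a\ne0}(x'a)^2/a'\mathcal Ia$.

*Case (a).* The vector $x$ is a linear combination of the $\xi$ with $q_\xi\ge\pi$. The coefficients can be taken bounded, because $\mathcal X$ has finitely many subsets. Hence $v\le C/(\kappa^2\pi)$.

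On the other hand, $x$ is not in the span of the $\xi$ with $q_\xi>\pi$. So there is $h$, from a fixed finite list, that is orthogonal to them and has $x'h=1$. It satisfies $1/v\le h'\mathcal Ih\le C\kappa^2\pi$. The claims follow.

*Case (b).* Let $\xi_*$ minimise $\xi'\theta(y)$ over $\mathcal X$. Put $d(\xi)=(\xi-\xi_*)'\theta(y)$ and $D=\max_{\mathcal X}d$. The hazard rate of $\Lambda$ is of order $\kappa$ over the range of the indices, so
$$\pi e^{-C\kappa d(\xi)}\le q_\xi\le\pi e^{-c\kappa d(\xi)}.$$
If $\kappa D\le1$, then $\mathcal I\asymp\kappa^2\pi I_p$, and the first unit vector serves as $h$.

Otherwise put $\varepsilon=1/(\kappa D)$, and let $V$ be the volume of the convex cap $\mathcal C=\{\xi\in\mathcal X:d(\xi)\le1/\kappa\}$. Dilation about $\xi_*$ shows that $\{d\le t/\kappa\}$ has volume at most $t^{p-1}V$ for $t\ge1$. Therefore $\int d^2e^{-c\kappa d}\le CV/\kappa^2$. Since $x$ is interior, $d(x)\ge cD$. The coefficient vector $h$ of the affine function $d/d(x)$ is thus bounded, has $x'h=1$, and satisfies
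$$h'\mathcal Ih\le C\kappa^2\pi V\varepsilon^2 .$$

Conversely, let $\|a\|=1$. The cap contains $\xi_*+\varepsilon(\mathcal X-\xi_*)$, so
$$\max_{\mathcal C}|a'\xi|\ge(\varepsilon/2)\max_{\mathcal X}|a'\xi|\ge c\varepsilon .$$
Shrink $\mathcal C$ by the factor $1/4$ about a maximiser of $|a'\xi|$. On the resulting set, $|a'\xi|$ is at least half its maximum over $\mathcal C$. Hence $a'\mathcal Ia\ge c\kappa^2\pi V\varepsilon^2$.

It follows that
$$1/v\asymp h'\mathcal Ih\asymp\|\mathcal I^{-1}\|^{-1}\asymp\kappa^2\pi V\varepsilon^2 .$$
Finally, $c\varepsilon^{p-1}\le V\le C$ and $c(1+|s_i|)^{-2}\le\varepsilon\le1$, which gives the logarithmic bound. ∎

**Lemma A.2 (DR estimation on one unit of log-odds).** *Let $u\ge y_0$ lie in $\mathcal Y_i$, and put $I=\{y\ge u:L_i(y)\le L_i(u)+1\}$. There is a constant $c_1>0$ such that, if $1\le t\le c_1n/\{\kappa_i(u)^2v_i(u)\}$, then with probability at least $1-Ce^{-t}$,*
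$$\sup_{y\in I}|x'\hat\theta_i(y)-s_i(y)|\le C\sqrt{t\,v_i(u)/n}.$$

*Proof.* Work on the index scale, where $I$ has length at most one. Drop $i$, and let $\kappa,v,\pi,\mathcal I$ without arguments denote values at $u$.

*A maximal inequality.* For functions $|g|\le G\le B$ on $\mathcal X$, with $B$ constant, put
$$Z_g=\sup_{y\ge u}\Big|\sum_{k=1}^ng(X_k)\{\mathbf 1(Y_k>y)-q(y\mid X_k)\}\Big|.$$
Symmetrise conditionally on the covariates (van der Vaart and Wellner, 1996, Section 2.3). Given the data, the symmetrised sums are partial sums of independent symmetric variables. Lévy's maximal inequality and $\cosh a\le1+a^2$ for $|a|\le1$ then give, for $0\le\eta\le1/(2B)$,
$$Ee^{\eta Z_g}\le4\big(E\cosh\{2\eta g(X)\mathbf 1(Y>u)\}\big)^n\le4\exp\{4\eta^2nE[G(X)^2q(u\mid X)]\}.\tag{10}$$

*Case (b).* The score at the true parameter is
$$S(y)=-\sum_kX_k\,\kappa(X_k'\theta(y))\{\mathbf 1(Y_k>y)-q(y\mid X_k)\}.$$
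Write $\kappa(X_k'\theta(y))$ as its value at $u$ plus the integral of its derivative in $y$, which is bounded. The $l$-th coordinate of $\mathcal I^{-1/2}S(y)$ is then bounded on $I$ by $Z_g+\int_IZ_{g_s}ds$, where $|g|$ and all $|g_s|$ are at most $G(\xi)=C\kappa|(\mathcal I^{-1/2}\xi)_l|$.

Here $E[G^2q(u\mid X)]\le C$, and $G\le C\kappa\sqrt v$ by Lemma A.1. So $\eta=\sqrt{t/n}$ is admissible in (10) if $c_1$ is small. By Jensen's and Markov's inequalities, with probability at least $1-Ce^{-t}$,
$$\sup_{y\in I}\|\mathcal I^{-1/2}S(y)\|\le C\sqrt{nt}.\tag{11}$$

We next localise by comparing Hessians, in the manner of Bach (2010). Both $\log\Lambda$ and $\log(1-\Lambda)$ are concave, and $-(\log\Lambda)''(z)\ge c\,\kappa(z)\lambda(z)$ for $z\ge-C$. Keep only the curvature from observations with $Y_k\le u$. By (P1) and (P3), for $y\in I$ and $\|h\|\le1/\kappa$,
$$\ell_y(\theta(y)+h)-\ell_y(\theta(y))\le h'S(y)-c\,h'Hh,\qquad H=\sum_k\mathbf 1(Y_k\le u)\,(\kappa\lambda)(X_k'\theta(u))X_kX_k'.$$
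We have $EH\ge cn\mathcal I$, and the summands of $\mathcal I^{-1/2}H\mathcal I^{-1/2}$ have norm at most $Cv$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It states that a sum of independent positive semidefinite $p\times p$ matrices of norm at most $B$, whose mean has least eigenvalue $m$, has least eigenvalue below $m/2$ with probability at most $pe^{-m/(8B)}$. Thus $H\ge cn\mathcal I$ except with probability $pe^{-cn/v}\le pe^{-t}$.

Suppose that this event and (11) hold, and consider the ellipsoid $nh'\mathcal Ih=R^2t$. Choose the constant $R$ large, and then $c_1$ small enough that $\|h\|\le1/\kappa$ on it. There the log-likelihood difference is at most $CRt-cR^2t<-1$. By concavity the same holds outside the ellipsoid. Hence $\hat\theta(y)-\theta(y)$ lies inside it, and Cauchy–Schwarz gives the claim.

*Case (a).* Let $n_\xi$ be the number of observations with $X=\xi$, and let $N_\xi(y)$ be the number of these exceeding $y$. Lemma A.1 gives $t\le Cc_1n$. So all $n_\xi\ge cn$, except with probability $Ce^{-t}$. Condition on such counts, and let $K$ denote the Bernoulli Kullback–Leibler divergence. We claim that, except with probability $Ce^{-t}$,
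$$\sup_{y\in I}\ n_\xi K\big(N_\xi(y)/n_\xi,\ q(y\mid\xi)\big)\le Ct\qquad\text{for all }\xi.\tag{12}$$

Put $m=n_\xi q(u\mid\xi)$. On $I$ we have $n_\xi q(y\mid\xi)\asymp m$ and $1-q(y\mid\xi)\ge c$.

If $m\ge t$, apply (10) within the cell, with $g=1$ and $\eta=\frac12\sqrt{t/m}$. It gives $|N_\xi(y)-n_\xi q(y\mid\xi)|\le C\sqrt{mt}$ on $I$. Then (12) follows from $K(a,q)\le(a-q)^2/\{q(1-q)\}$.

If $m<t$, write $N=N_\xi(u)$ and use $P(N\ge l)\le(em/l)^l$. Except with probability $e^{-t}$, we get $N\log^+\{N/(em)\}\le t$, and hence $N\le e^2t$. The left side of (12) is then at most $N\log^+(CN/m)+Cm\le Ct$. This proves (12).

Up to a term free of $\vartheta$,
$$-\ell_y(\vartheta)=\sum_\xi n_\xi K\big(N_\xi(y)/n_\xi,\,1-\Lambda(\xi'\vartheta)\big).$$
So (12) also holds, with a larger constant, for the fitted probabilities $\hat q$. Since $K(a,q)\ge(\sqrt a-\sqrt q)^2$, we obtain $|\sqrt{\hat q}-\sqrt q|\le C\sqrt{t/n}$ in every cell, uniformly on $I$.

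In cells with $q(u\mid\xi)\ge\pi\asymp1/(\kappa^2v)$, this gives $|\hat q/q-1|\le C\kappa\sqrt{tv/n}$, which is small when $c_1$ is small. The log-odds differ by the same order, so the indices differ by at most $C\sqrt{tv/n}$. Finally, $x$ is a bounded linear combination of these $\xi$. ∎

**Lemma A.3.** *If $r\ge n^{-1/2}$ and $\Psi_n(r)\le2$, then $nr^2/\sigma_i^2(y)\ge c$ for all $i$ and all $y$ with $\mu(y)\ge Cr$. Moreover, $r_n\le Cr$.*

*Proof.* If $|L_i(y)-L_i(y_0)|\le4$, then $\sigma_i(y)\le C$ and the first claim holds. Otherwise consider the four units of log-odds next to $y$ on the side of $y_0$. By (P4), $\mu>r$ and $\sigma_i\ge c\sigma_i(y)$ there. Thus $4\exp\{-Cnr^2/\sigma_i^2(y)\}\le2$, which proves the first claim. It implies $\Psi_n(Mr)\le2e^{-c(M^2-1)}\le1$ for a large constant $M$. ∎

## Appendix B: Proofs

For donor $i$ and $j\in\mathbb Z$, let the *knot* $y_j$ be the point of $\mathcal Y^0$ nearest to $y_0$ with $L_i(y_j)=L_i(y_0)+j$, if there is one. The function $\Psi_n$ is non-increasing and right-continuous, so $\Psi_n(r_n)\le1$.

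*Proof of Theorem 3.1.* Put $r=r_n$ and let $A$ be a large constant. By enlarging $C$, we may assume that $M$ exceeds any given constant and that $AMr\le\mu(y_0)$. Then $\mathcal K=\{\mu\ge AMr\}$ is a compact interval containing $y_0$.

Fix a donor. For its knots $y_j\in\mathcal K$ with $j\ge0$, put $u_j=nr^2/\sigma_i^2(y_j)$ and $t_j=M^2u_j$. Lemma A.3 gives $u_j\ge c$, so $t_j\ge1$. For $j\ge1$, (P4) shows that $e^{-Cu_j}$ is at most the contribution of $[y_{j-1},y_j]$ to $\Psi_n(r)$. Hence $\sum_je^{-Cu_j}\le2$, and
$$\sum_je^{-t_j}\le Ce^{-cM^2}.$$
At each of these knots, (P2) gives
$$\frac{t_j\kappa_i^2v_i}{n}=\frac{M^2r^2\kappa_i^2}{w_i^2\kappa_0^2\mu^2}\le\frac C{A^2}\le c_1 .$$
Apply Lemma A.2 at all these knots, for all donors and on both sides of $y_0$. By (P4), with probability at least $1-Ce^{-cM^2}$,
$$|x'\hat\theta_i(y)-s_i(y)|\le CMr/\lambda_0(y)\qquad\text{for all $i$ and all }y\in\mathcal K.$$

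Suppose also that $\|\hat w-w\|\le Mn^{-1/2}$, which is at most $Mr\le1$. Since $|s_i|\lambda_0\le C(1+|s_0|)\lambda_0\le C$, on $\mathcal K$ we have
$$\Big|\sum_i\hat w_ix'\hat\theta_i-s_0\Big|\le\frac{CMr}{\lambda_0}\le\frac{C}{\kappa_0}.$$
By (P1), $|\tilde F-F^0|\le CMr$ on $\mathcal K$. As $F^0$ is monotone, the same bound holds for $\hat F$ on $\mathcal K$. To the right of $\mathcal K$, both $\hat F$ and $F^0$ lie in $[1-CMr,1]$. To the left, both lie in $[0,CMr]$. ∎

*Proof of Theorem 3.2.* We use the standard comparison with a mixture of disjoint perturbations (see Tsybakov, 2009, Chapter 2), with unequal mixing weights. Put $r=r_n/2$.

*Step 1: choice of knots.* We claim that there are a donor $i$ and a constant $c_2\in(0,1]$ such that
$$U:=\sum_{j\in\mathcal J}e^{-u_j}\ge c,\qquad\text{where}\quad u_j=\frac{c_2nr^2}{\sigma_i^2(y_j)},\quad\mathcal J=\{j:\mu(y_j)\ge c_2r\}.\tag{13}$$
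If $r\le n^{-1/2}$, the knot $y_0$ alone gives this. Otherwise $\Psi_n(r)>1$. By (P4), the integrand in (4) on each unit of log-odds is bounded by the term of the adjacent knot on the side of $y_0$. Each knot is used at most twice, so (13) holds for some donor. The set $\mathcal J$ is finite by (P2).

*Step 2: the alternatives.* Let $\psi(u)=(1-2|u|)_+$, and let $h_j$ be the vector of Lemma A.1 at $y_j$. For a small $\epsilon>0$, define $Q_j$ by replacing $\theta_i$ with
$$\theta_i(y)+a_j\,\psi\big(L_i(y)-L_i(y_j)\big)\,h_j,\qquad a_j=\frac{\epsilon r}{\lambda_0(y_j)}.\tag{14}$$
For $j\in\mathcal J$ we have $a_j\kappa_i(y_j)\le Ca_j\kappa_0(y_j)\le C\epsilon$. The perturbation therefore has size at most $C\epsilon/\kappa_i$, and its increments are at most $C\epsilon$ times those of $s_i$. For small $\epsilon$, Assumption 3 holds with $2C_0$. In particular, the donor and the counterfactual remain valid DR models. By (P1),
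$$|F^0_{Q_j}(y_j)-F^0_P(y_j)|\ge c\epsilon r.\tag{15}$$

*Step 3: indistinguishability.* On the index scale, the conditional density is $\lambda(\xi'\theta_i)$ times the derivative of $\xi'\theta_i$. The density ratio $R_j$ for one observation is $1$ off the support of the perturbation. On that support,
$$|R_j-1|\le Ca_j\kappa_i(y_j)|\xi'h_j|\le C\epsilon .$$
By (P3), the support has conditional probability at most $CF_i(y_j\mid\xi)\{1-F_i(y_j\mid\xi)\}$. Lemma A.1 now gives
$$nE_P(R_j-1)^2\le Cna_j^2\,h_j'\mathcal I_i(y_j)h_j\le\frac{Cna_j^2}{v_i(y_j)}\le\eta u_j,\qquad\eta=C\epsilon^2\le1 .$$

The perturbations have disjoint supports up to null sets, so $E_PR_jR_{j'}=1$ for $j\ne j'$. Let $\bar Q$ mix the sampling laws of the $Q_j$ with weights $e^{-u_j}/U$. Since $e^{\eta u}-1\le\eta e^u$ for $u\ge0$,
$$\chi^2(\bar Q,P)\le U^{-2}\sum_{j\in\mathcal J}e^{-2u_j}(e^{\eta u_j}-1)\le\eta/U\le C\epsilon^2 .$$

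Take $\epsilon=c\delta$ and $\delta_0\le1/3$ small. Then $Q_j\in\mathcal N_\delta(P)$, and $\bar Q$ is within $\delta$ of $P$ in total variation. Put $\mathcal Q=\{P\}\cup\{Q_j:j\in\mathcal J\}$. Part (b) follows from (15) by averaging over $j$.

For part (a), let $B$ be the event that $\|\check F-F_P^0\|_\infty$ is less than half the right side of (15). Then $P(B^c)+\bar Q(B)\ge2/3$. Hence either $P(B^c)\ge1/3$, or $Q_j(B)\ge1/3$ for some $j$. In the second case, (15) bounds the error under $Q_j$ from below on $B$.

*Step 4: the alternatives are no harder.* Let $z_*\ge0$ solve $\Lambda(z_*)\{1-\Lambda(z_*)\}=c_2r$. For $j\in\mathcal J$,
$$\lambda_0(y_j)\ge\lambda(z_*)=c_2r\kappa(z_*).$$
So (14) moves $s_0$ by at most $C/\kappa(z_*)$ everywhere. On $\{\mu_{Q_j}>r\}$ the new index has modulus at most $z_*$. There (P1) gives $\mu_{Q_j}\le C\mu_P$, and each $\sigma_l$ increases by at most a constant factor.

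The density ratio bound shows that $dL_i$ increases by at most a factor $2$. Hence $\Psi_n(Cr_n(P))\le2$ under $Q_j$. Lemma A.3, applied to $Q_j$, gives $r_n(Q_j)\le Cr_n(P)$. ∎

*Proof of Corollary 3.3.* (a) If $\Gamma(s)<\infty$ for some $s$, dominated convergence gives $\Gamma(M^2)\le1$ for some $M\ge1$. Then $r_n\le Mn^{-1/2}$. Conversely, if $r_n\le Mn^{-1/2}$ along a subsequence, monotone convergence in (4) gives $\Gamma(M^2)\le1$.

(b) On a compact subinterval of $\mathcal Y^0$, the conditional densities are continuous and the information matrices are bounded below. With probability tending to one, the exact maximisers exist there and differ uniformly from $\hat\theta_i$ by $O(1/n)$. By Wied (2026, Theorem 3.1(a)) and the delta method, $\sqrt n(\tilde F-F^0)$ converges on that interval to a Gaussian process with continuous paths.

The derivative of $F^0$ is bounded below on the interval. So only points $u$ within $O_p(n^{-1/2})$ of $y$ matter in (1). Asymptotic equicontinuity then gives $\hat F-\tilde F=o_p(n^{-1/2})$ uniformly on it.

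It remains to control the tails. Fix $\epsilon>0$. As in the proof of Theorem 3.1, finiteness of $\Gamma$ gives $\sum_j\exp\{-\epsilon^2/\sigma_i^2(y_j)\}<\infty$. Put $t_j=\max\{T,\epsilon^2/\sigma_i^2(y_j)\}$, with $T\ge1$ so large that $\sum_je^{-t_j}\le\epsilon$. Only finitely many knots have $t_j=T$. For large $n$, Lemma A.2 applies at all knots in $\mathcal K_n=\{\mu\ge A\epsilon n^{-1/2}\}$.

With probability at least $1-C\epsilon$, the index error is then $O(n^{-1/2})$ on the finitely many blocks with $t_j=T$. On the other blocks it is at most $C\epsilon n^{-1/2}/\lambda_0$. The weights add $O_p(n^{-1/2})(1+|s_0|)$, and $(1+|s_0|)\lambda_0\to0$ at the ends of $\mathcal Y^0$. Hence there is a compact interval $\mathcal K\subset\mathcal Y^0$ containing $y_0$ such that, for large $n$,
$$P\Big(\sup_{\mathcal K_n\setminus\mathcal K}\sqrt n\,|\tilde F-F^0|>C\epsilon\Big)\le C\epsilon .$$

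The same bound holds for $\hat F$ outside any slightly larger compact interval. Values from $\mathcal K$ are eventually irrelevant there, because $F^0$ is strictly increasing. Points beyond $\mathcal K_n$ are handled by monotonicity, as in Theorem 3.1. Since $\epsilon$ is arbitrary, convergence on compact intervals extends to $\ell^\infty(\mathbb R)$. ∎

*Proof of Corollary 3.4.* By Lemma A.3, every $y$ has $\mu(y)<Cr_n$ or $\sigma(y)/\sqrt n\le Cr_n$. This is the lower bound in (6).

For the upper bound, note that $\bar r_n\ge cn^{-1/2}$, and take $r=M\bar r_n\sqrt{\log\log n}$ with $M$ a large constant. On $\{\mu>r\}$ we have $\sigma/\sqrt n\le\bar r_n$. By (P2), this set has $L_i$-measure at most $C\log n$. Hence $\Psi_n(r)\le C(\log n)^{1-M^2}\le1$.

On each side of $y_0$, the function $\pi$ is continuous and decreases to zero. Lemma A.1 and (P2) give
$$\sigma=\mu\,\pi^{-1/2+o(1)}\qquad\text{at the ends of }\mathcal Y^0.\tag{16}$$
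If $\alpha>1/2$, then $\sigma$ is bounded by a multiple of a positive power of $\pi$. It therefore decays exponentially in each $|L_i|$, and $\Gamma(s)<\infty$ for all $s$.

If $\alpha\le1/2$, then
$$\min\{\mu,\sigma/\sqrt n\}\le\pi^{\alpha+o(1)}\min\{1,(n\pi)^{-1/2}\},$$
so $\bar r_n\le n^{-\alpha+o(1)}$. When the limits in (5) exist, evaluating at $\pi(y)=1/n$ at the end with limit $\alpha$ gives the reverse inequality. Now apply (6). ∎

*Proof of Corollary 3.5.* In this proof constants may depend on $P$. Under (7), $\mu=\pi^{\alpha+o(1)}$ as $|y|\to\infty$. If $g_1\ne g_0$, then also $|\Delta|=\pi^{\alpha_f-\alpha+o(1)}$, and $\Delta$ has constant sign for large $y$.

(a) By Theorem 3.1 and Remark 3.2, $D=|\hat\Delta-\Delta|$ is $O_p(r_n)$ uniformly. The truncation error is smaller than any power of $n$. This settles the mean effect, and also $f$ when $\alpha\ge1/2$.

Let $\alpha<1/2$. We must bound $\int(2|\Delta|D+D^2)$ over $|y|\le(\log n)^2$. The second term is $O_p(n^{-2\alpha+o(1)})$, and $2\alpha\ge\alpha_f$. Fix a small $\zeta\in(0,\eta)$. On $\{\pi<n^{\zeta-1}\}$, the uniform bound gives $|\Delta|D=O_p(n^{-\alpha_f+\zeta+o(1)})$.

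On $\{\pi\ge n^{\zeta-1}\}$, apply Lemma A.2 with $t=\log n$ at the $O(\log n)$ knots. By (P1) and (16), with probability tending to one,
$$|\tilde F-F^0|\le n^{-1/2+o(1)}\pi^{\alpha-1/2}$$
on this set. The right side increases outwards, so it also bounds $|\hat F-F^0|$, and hence $D$. Therefore
$$|\Delta|D\le n^{-1/2+o(1)}\pi^{\alpha_f-1/2}\le n^{-e+o(1)}$$
there, which proves (a).

(b) Centre a single perturbation (14), of either sign, at a point $y^*$. Use a donor attaining $\sigma(y^*)$, and take $r=\min\{\mu(y^*),\sigma(y^*)/\sqrt n\}$. Steps 2 and 3 of the proof of Theorem 3.2 give $Q\in\mathcal N_\delta(P)$ within $\delta$ of $P$ in total variation. Under $Q$, the function $F^0$ moves in one direction only. It moves by at least $c\delta r$ on an interval of length $c/\kappa_0(y^*)$.

The mean therefore changes by at least $c\delta r/\kappa_0(y^*)$. For large $y^*$, choose the sign so that $|\Delta|$ increases. Then $f$ changes by at least that amount times the minimum of $|\Delta|$ on the interval.

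A fixed large $y^*$ gives changes of order $n^{-1/2}$. The choice $\pi(y^*)=1/n$ gives changes $n^{-\alpha+o(1)}$ for the mean and $n^{-\alpha_f+o(1)}$ for $f$. The two-point version of the argument for Theorem 3.2(a) completes the proof. ∎
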